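# A Short Proof of the Transfer Learning Bound for Network Convolutional Regression, with Two Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) bound the estimation error of a two-step transfer lasso for regression on Erdős–Rényi networks. We give a short proof of a corrected form of their theorem. After conditioning on the graphs and removing one direction from each design matrix, every estimate on the design follows from one moment inequality. One deterministic lemma then handles both steps of the algorithm.

The published statement cannot be proved verbatim, as we show with two counterexamples. The first forces a change in the condition on the network coefficient. The second shows that the listed hypotheses do not suffice in a certain window of dense target networks. With the changed condition, we recover the published rate, tuning parameters and probability outside that window, and we lose an explicit factor inside it.

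## 1 Introduction

When a regression sample is small, related samples can help to estimate its coefficients. For sparse linear models with independent observations, Li, Cai and Li (2022) analyzed a two-step method: fit a lasso to the pooled data, then fit a second lasso to the target residuals. Tian and Feng (2023) treated generalized linear models.

On a network, a response may also depend on the features of neighboring nodes, which makes the rows of the design dependent. Chen et al. (2024) studied this setting for node classification. Wang et al. (2025) studied the linear version, called network convolutional regression (NCR). Their main theorem bounds the error of the two-step Oracle Trans-NCR estimator.

Theirs is the only proof we know. It obtains restricted strong convexity (RSC) through truncation, bounded differences, symmetrization, contraction and peeling. It also needs a variance calculation for $\|A^\top A\|_F^2$, perturbation bounds for the estimated normalization, and a separate analysis of each lasso.

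**Our contributions.** Three observations replace these arguments.

1. Normalizing by the *observed* edge density makes the conditional mean of the Gram matrix exactly $I_2\otimes\Sigma_X$. We therefore fix the graphs and work with the design that the algorithm uses.
2. The normalized adjacency matrix has only one large singular value. Centering the columns of the design removes it and can only decrease the Gram matrix. RSC then follows from a net argument.
3. One lasso lemma, which allows an extra error in the response, covers both steps.

The published statement needs two corrections (Section 4.3). Its condition on the network coefficient admits cases in which no estimator attains the claimed rate. Even after that condition is repaired, the bound can fail for dense target networks. Our example of this second failure has $d<n_0$. **For $d>n_0$ inside the dense window, we neither prove nor refute the published rate, and we prove a weaker one.**

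The tools are standard. Expanding around a weighted average of the coefficients is due to Li, Cai and Li (2022). The lasso lemma adapts the basic inequality of Bickel, Ritov and Tsybakov (2009) and Negahban et al. (2012). Kasiviswanathan and Rudelson (2019) use concentration and nets for a fixed matrix times a sub-Gaussian one. The passage from sparse vectors to all vectors is as in Loh and Wainwright (2012), done here with the block decomposition of Candès, Romberg and Tao (2006). No result of Wang et al. is used.

Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Model and Notations

### 2.1 Basic Notations

Let $d\ge2$ be the number of features and put $L=\log d$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a random variable, $|Y|_q=(\mathbb E|Y|^q)^{1/q}$.

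We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants $c_1,c_2,M$ of Section 4.1. Asymptotic conditions are uniform over the domains, and conclusions hold once the $o(1)$ terms are small enough.

### 2.2 Network Convolutional Regression Model

The index $k$ runs over $\{0\}\cup\mathcal A$, where $0$ is the target and $\mathcal A$ is the known set of transferable sources. Domain $k$ has $n_k$ nodes, and $n=\sum_kn_k$. Its adjacency matrix $A_k$ has zero diagonal and independent $\mathrm{Ber}(p_k)$ entries elsewhere. The responses are

$$y_k=A_k^*X_k\beta_{0k}+X_k\beta_{1k}+\epsilon_k,\qquad A_k^*=\frac{A_k}{\sqrt{(n_k-1)p_k}},$$

where $X_k\in\mathbb R^{n_k\times d}$. All graphs, feature matrices and noise vectors are independent.

Put $\gamma_k=(\beta_{0k},\beta_{1k})\in\mathbb R^{2d}$. We assume $\|\gamma_0\|_0\le s$ with $s\ge1$, and $\|\gamma_k-\gamma_0\|_1\le h$ for all $k$.

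## 3 Transfer Learning Algorithm

Let $D_k$ be the sum of the entries of $A_k$. As in Wang et al., set

$$\hat p_k=\frac{D_k}{n_k(n_k-1)},\qquad \hat A_k=\frac{A_k}{\sqrt{(n_k-1)\hat p_k}},\qquad \hat Z_k=(\hat A_kX_k,\ X_k).$$

Oracle Trans-NCR outputs $\hat\gamma_0=\hat\gamma^{\mathcal A}+\hat\delta$, where

$$\hat\gamma^{\mathcal A}\in\arg\min_\gamma\ \frac1{2n}\sum_k\|y_k-\hat Z_k\gamma\|_2^2+\lambda_\gamma\|\gamma\|_1,$$

$$\hat\delta\in\arg\min_\delta\ \frac1{2n_0}\|y_0-\hat Z_0(\hat\gamma^{\mathcal A}+\delta)\|_2^2+\lambda_\delta\|\delta\|_1 .$$

The tuning parameters are $\lambda_\gamma=C_1\sqrt{L/n}+C_2h\eta$ and $\lambda_\delta=C_3\sqrt{L/n_0}$, with

$$\eta=\frac1n\max\Big\{\Big(L\sum_k(n_k+n_k^2p_k^2)\Big)^{1/2},\ L\max_kn_kp_k\Big\}.$$

Put $\rho_k=\sqrt{\hat p_k/p_k}$, so that $A_k^*=\rho_k\hat A_k$. The model can then be written exactly as

$$y_k=\hat Z_k(\gamma_0+\tilde\delta_k)+\tilde\epsilon_k,\tag{1}$$

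where

$$\tilde\delta_k=\big(\rho_k(\beta_{0k}-\beta_{00}),\ \beta_{1k}-\beta_{10}\big),\qquad \tilde\epsilon_k=\epsilon_k+(\rho_k-1)\hat A_kX_k\beta_{00}.$$

Note that $\tilde\delta_0=0$. We write $\bar\delta=\sum_k(n_k/n)\tilde\delta_k$.

## 4 Theoretical Analysis

### 4.1 Technical Conditions

To treat both steps together, let $J$ denote either $\{0\}$ or $\{0\}\cup\mathcal A$, and let $N=\sum_{k\in J}n_k$. The first three conditions are those of Wang et al.

- **(C1) Features.** The rows $x$ of each $X_k$ are independent and centered, with covariance $\Sigma_X$ and $\|x^\top a\|_{\psi_2}\le M\|a\|_2$ for all $a$. The eigenvalues of $\Sigma_X$ lie in $[c_1,c_2]$, where $c_1>0$.
- **(C2) Noise.** The entries of each $\epsilon_k$ are independent and centered, with $\psi_2$-norm at most $M$.
- **(C3) Density.** $n_kp_k\gg\log n_k\vee sL^2$ and $p_kL=o(1)$.

Their fourth condition, (C4), is $\|\beta_{0k}\|_1^2\lesssim n/\sum_l(1+n_lp_l^2)$. We replace it by the following.

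- **(C4′) Network coefficient.** $\|\beta_{00}\|_2\sum_{k\in J}p_k^{-1/2}\le M\sqrt N$ for both choices of $J$.

For a fixed number of sources, (C4′) holds if $\|\beta_{00}\|_2^2=O(\min_kn_kp_k)$. By (C3), it therefore holds whenever the entries of $\beta_{00}$ are $O(\log d)$.

Let $P_k=I-\mathbf 1\mathbf 1^\top/n_k$, and define

$$\Sigma=I_2\otimes\Sigma_X,\qquad g_k=\frac{\hat Z_k^\top\mathbf 1}{n_k},\qquad H_J=\frac1N\sum_{k\in J}\hat Z_k^\top P_k\hat Z_k .$$

The Gram matrix splits as

$$\frac1N\sum_{k\in J}\hat Z_k^\top\hat Z_k=H_J+\sum_{k\in J}\frac{n_k}Ng_kg_k^\top\ \succeq\ H_J.\tag{2}$$

Let $\mathcal G$ be the event that $\|A_k-\mathbb EA_k\|\le C_0\sqrt{n_kp_k}$ for all $k$. Here $C_0$ is an absolute constant, chosen in Lemma S.3.

**Theorem 1 (Two-sided RSC).** *Assume (C1) and (C3), and condition on any graphs in $\mathcal G$. For each $J$, with probability at least $1-d^{-10}$,*

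$$|v^\top(H_J-\Sigma)v|\le\frac{c_1}2\|v\|_2^2+C\,\frac LN\|v\|_1^2\qquad\text{for all }v\in\mathbb R^{2d}.$$

### 4.2 Theoretical Properties of Oracle Trans-NCR

Wang et al. assume (C1)–(C4) and

$$h^2L\,\Psi(p_0)=o(1),\qquad s\lambda_\gamma^2L\,\Psi(p_0)=o(1),\qquad\text{where }\Psi(p)\sim\frac1{4p\log(1/p)}.\tag{3}$$

They assert that, with probability at least $1-d^{-1}-\sum_kn_k^{-1}-\sum_kn_ke^{-n_kp_k/c}$,

$$\|\hat\gamma_0-\gamma_0\|_2^2\le C\big[s\lambda_\gamma^2+(h^2\wedge\lambda_\gamma h)+(h^2\wedge\lambda_\delta h)\big].\tag{4}$$

We prove the following.

**Theorem 2 (Estimation error).** *Assume (C1)–(C3), (C4′), $h=O(1)$ and $s\lambda_\gamma^2=o(1)$. Let $C_1,C_2,C_3$ be sufficiently large constants. There are constants $C$ and $C_4$ such that, with probability at least $1-d^{-1}-\sum_kn_k^{-1}$,*

$$\|\hat\gamma_0-\gamma_0\|_2^2\le C\big[\Lambda\,s\lambda_\gamma^2+(h^2\wedge\lambda_\delta h)\big].$$

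*Here $\Lambda=1$, except that $\Lambda=\lambda_\delta/\lambda_\gamma$ in the window*

$$h<s\lambda_\gamma\quad\text{and}\quad1<\lambda_\delta/\lambda_\gamma<C_4\,sp_0L.\tag{5}$$

Since $\Psi(p_0)\to\infty$, the conditions on $h$ and $s\lambda_\gamma^2$ are weaker than (3). Whenever $\Lambda=O(1)$, Theorem 2 gives (4), even without its middle term. Each of the following is enough for this:

- $sp_0L=O(1)$. By (C3), this covers bounded $s$. It also covers every admissible $s$ when the target's mean degree is $O(\sqrt{n_0L})$.
- $n=O(n_0)$, which includes the case of no transfer.
- $h\ge s\lambda_\gamma$.
- $\lambda_\delta/\lambda_\gamma\ge C_4sp_0L$.

### 4.3 Why the Statement Must Change

**Proposition 1.** *There are models with $d\gg n_0$ that satisfy (C1)–(C4) and (3), over which no estimator that is not given $p_0$ satisfies (4) with probability tending to one.*

The cause is the error in $\hat p_0$. In Step 2.3 of their proofs, Wang et al. bound $X^\top\hat A^\top(A^*-\hat A)X$ as though it were centered. For one network its conditional mean is $(\rho-1)n\Sigma_X$. In our example (4) fails as soon as $\|\beta_{00}\|_2^2\gg n_0p_0L$, so (C4′) is sharp there up to a factor $\sqrt L$.

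**Proposition 2.** *For any constants $C,C_1,C_3>0$ and $C_2\ge1$, there are models that satisfy (C1)–(C4), (C4′) and (3), in which (4) does not hold with the asserted probability.*

The debiasing analysis of Wang et al. uses, without proof, the inequality $\|\hat Z_0u\|_2^2/n_0\le2\lambda_{\max}(\Sigma)\|u\|_2^2$ for the first-step error $u$. The term $g_0g_0^\top$ in (2) can violate it. Our example has $d<n_0$. Wang et al. have $d\gg n_0$ in mind, but that relation is not among the conditions of their theorem and is not used in its proof.

## 5 Concluding Remarks

Given its graph, each NCR design consists of a well-conditioned part and a part of rank one. The rank-one part can be discarded when a lower bound is needed, which is why RSC has a short proof. It matters when the pooled error enters the debiasing step, and this produces the window (5).

It remains open whether $\Lambda$ can be removed when $d>n_0$. By Proposition 2, any proof of this must use the relation between $d$ and $n_0$.

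---

# Supplementary Material

## S.1 Auxiliary lemmas

We quote three general inequalities. Wang et al. also use the first two, and a Chernoff form of the third.

**(F1) Hanson–Wright** (Rudelson and Vershynin, 2013, Theorem 1.1). If $W$ has independent centered entries of $\psi_2$-norm at most 1, then for every fixed matrix $B$,

$$\mathbb P\big(|W^\top BW-\mathbb EW^\top BW|>t\big)\le2\exp\big\{-c\min(t^2/\|B\|_F^2,\ t/\|B\|)\big\}.$$

**(F2) Spectral norm** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Let $W$ be a symmetric $r\times r$ matrix whose entries on and above the diagonal are independent, centered and bounded by 1 in absolute value. If $\max_i\sum_j\mathbb EW_{ij}^2\le\sigma^2$, then $\mathbb P(\|W\|\ge3\sqrt2\,\sigma+t)\le re^{-ct^2}$ for an absolute constant $c>0$.

**(F3) Bernstein.** A binomial variable $D$ with mean $\mu$ satisfies $\mathbb P(|D-\mu|\ge x)\le2\exp\{-x^2/(2\mu+2x/3)\}$.

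We turn moments into tails with Markov's inequality, $\mathbb P(|Y|>e|Y|_q)\le e^{-q}$.

**Lemma S.1 (Lasso).** *Let $y=Z\theta+\zeta+f\in\mathbb R^N$, and let $\hat\theta$ minimize $\frac1{2N}\|y-Zb\|_2^2+\lambda\|b\|_1$ over $b$. Suppose that*

$$\frac1N\|Z^\top\zeta\|_\infty\le\frac\lambda2,\qquad\frac1N\|Zv\|_2^2\ge\kappa\|v\|_2^2-\lambda^2\|v\|_1^2\quad\text{for all }v.$$

*For an index set $S$, put $R=|S|\lambda^2+\lambda\|\theta_{S^c}\|_1+\|f\|_2^2/N$. If $R\le\kappa/64$, then, with $C_\kappa$ depending only on $\kappa$,*

$$\|\hat\theta-\theta\|_1\le C_\kappa R/\lambda,\qquad\|\hat\theta-\theta\|_2^2\le C_\kappa\{R\wedge(R/\lambda)^2\}.$$

**Lemma S.2 (Bilinear forms).** *Let $(U_i,V_i)$ be independent pairs of centered variables of $\psi_2$-norm at most 1. The two members of a pair may be dependent. For every fixed matrix $B$ and every $q\ge2$,*

$$|U^\top BV-\mathbb EU^\top BV|_q\lesssim\sqrt q\,\|B\|_F+q\|B\|.$$

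**Lemma S.3 (Graphs).** *Under (C3), $\mathbb P(\mathcal G^c)\le\sum_kn_k^{-1}$ for a suitable $C_0$. On $\mathcal G$ we have $1/2\le\rho_k\le2$, and each $B\in\{\hat A_k,I_{n_k}\}$ satisfies*

$$\|B\|_F^2=n_k,\qquad\|P_kB\|\lesssim1,\qquad\|B\|^2\lesssim n_kp_k.$$

**Lemma S.4 (Scores).** *Assume (C1)–(C3) and (C4′). Outside an event of probability at most $(8d+2)d^{-10}$, the following hold on $\mathcal G$:*

- *(a) $\|N^{-1}\sum_{k\in J}\hat Z_k^\top\tilde\epsilon_k\|_\infty\lesssim\sqrt{L/N}$ for both choices of $J$;*
- *(b) $\|n^{-1}\sum_k\hat Z_k^\top\hat Z_k(\tilde\delta_k-\bar\delta)\|_\infty\lesssim h\eta$;*
- *(c) $\|g_0\|_\infty^2\lesssim p_0L$.*

## S.2 Proof of Theorem 2

Work on the event where $\mathcal G$, Theorem 1 for both $J$, and Lemma S.4 all hold. Its complement has probability at most

$$\sum_kn_k^{-1}+(8d+4)d^{-10}\le\sum_kn_k^{-1}+d^{-1}.$$

By (2) and Theorem 1, the curvature hypothesis of Lemma S.1 holds with $\kappa=c_1/2$ once $C_1$ and $C_3$ are large. This applies to the pooled design with $\lambda=\lambda_\gamma$ and to $\hat Z_0$ with $\lambda=\lambda_\delta$. Since $\rho_k\le2$, we also have $\|\bar\delta\|_1\le2h$.

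Put $\omega=s\lambda_\gamma+h$. Every $R$ below is $O((\lambda_\gamma+\lambda_\delta)\omega)$. This is $o(1)$, because $h=O(1)$, $s\lambda_\gamma^2=o(1)$, and $s\lambda_\delta^2=o(1)$ by (C3). So the requirement $R\le\kappa/64$ is always met.

**Step 1: Transferring.** Apply Lemma S.1 to the pooled data with $\theta=\gamma_0+\bar\delta$, $S=\operatorname{supp}\gamma_0$ and $f=0$. By (1), $\zeta$ has blocks $\tilde\epsilon_k+\hat Z_k(\tilde\delta_k-\bar\delta)$. Parts (a) and (b) of Lemma S.4 bound its score by $\lambda_\gamma/2$ when $C_1$ and $C_2$ are large. As $R\le2\lambda_\gamma\omega$, the error $u=\hat\gamma^{\mathcal A}-\gamma_0-\bar\delta$ satisfies

$$\|u\|_2^2\lesssim\lambda_\gamma\omega,\qquad\|u\|_1\lesssim\omega.\tag{6}$$

**Step 2: Debiasing, with $u$ as part of the parameter.** The response of the second lasso is

$$y_0-\hat Z_0\hat\gamma^{\mathcal A}=\hat Z_0(-\bar\delta-u)+\tilde\epsilon_0.\tag{7}$$

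For large $C_3$, Lemma S.4(a) gives $\|\hat Z_0^\top\tilde\epsilon_0\|_\infty/n_0\le\lambda_\delta/4$. Apply Lemma S.1 with $\theta=-\bar\delta-u$, $S=\emptyset$ and $f=0$. Then $R\lesssim\lambda_\delta\omega$, so

$$\|\hat\gamma_0-\gamma_0\|_2^2\lesssim\lambda_\delta\omega\wedge\omega^2 .$$

If $h\ge s\lambda_\gamma$, then $\omega\le2h$ and the theorem follows. Otherwise the right side is at most $2s\lambda_\gamma\lambda_\delta$. This is at most $2\Lambda s\lambda_\gamma^2$ whenever $\lambda_\delta/\lambda_\gamma<C_4sp_0L$.

**Step 3: Debiasing, with $u$ as part of the noise.** It remains to treat the case $h<s\lambda_\gamma$ and $\lambda_\delta\ge C_4sp_0L\lambda_\gamma$. Since $\hat Z_0u=(g_0^\top u)\mathbf 1+P_0\hat Z_0u$, we may read (7) with

$$\theta=-\bar\delta,\qquad\zeta=\tilde\epsilon_0-(g_0^\top u)\mathbf 1,\qquad f=-P_0\hat Z_0u.$$

By (6) and Lemma S.4(c), for large $C_4$,

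$$\frac1{n_0}\|\hat Z_0^\top\zeta\|_\infty\le\frac{\lambda_\delta}4+\|g_0\|_\infty^2\|u\|_1\le\frac{\lambda_\delta}4+Csp_0L\lambda_\gamma\le\frac{\lambda_\delta}2.$$

By Theorem 1, (6) and (C3),

$$F:=\frac{\|f\|_2^2}{n_0}=u^\top H_{\{0\}}u\lesssim\|u\|_2^2+\frac L{n_0}\|u\|_1^2\lesssim s\lambda_\gamma^2.$$

Apply Lemma S.1 with $S=\emptyset$, so that $R\le2\lambda_\delta h+F$. If $F\le\lambda_\delta h$, it gives $\|\hat\delta+\bar\delta\|_2^2\lesssim\lambda_\delta h\wedge h^2$. Otherwise it gives $\|\hat\delta+\bar\delta\|_2^2\lesssim F$.

Finally, $\hat\gamma_0-\gamma_0=u+(\hat\delta+\bar\delta)$ and $\|u\|_2^2\lesssim s\lambda_\gamma^2$. This proves the theorem. ∎

## S.3 Proof of auxiliary lemmas and RSC condition

### S.3.1 Proof of Lemma S.1

Let $v=\hat\theta-\theta$. Comparing the objective at $\hat\theta$ and at $\theta$ gives

$$\frac{\|Zv\|_2^2}{2N}\le\frac{\langle\zeta+f,Zv\rangle}N+\lambda\big(2\|v_S\|_1+2\|\theta_{S^c}\|_1-\|v\|_1\big).$$

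Now use $\langle\zeta,Zv\rangle/N\le\lambda\|v\|_1/2$, $\langle f,Zv\rangle\le\|f\|_2^2+\|Zv\|_2^2/4$ and $\lambda\|v_S\|_1\le\sqrt R\|v\|_2$. They yield

$$\frac{\|Zv\|_2^2}{4N}+\frac\lambda2\|v\|_1\le T:=2\sqrt R\,\|v\|_2+2R.$$

The curvature hypothesis and $R\le\kappa/64$ give

$$\kappa\|v\|_2^2\le4T+4T^2\le8\sqrt R\,\|v\|_2+8R+\frac\kappa2\big(\|v\|_2^2+R\big).$$

Hence $\|v\|_2^2\le C_\kappa R$, and so $\lambda\|v\|_1\le2T\le C_\kappa R$. The remaining bound follows from $\|v\|_2\le\|v\|_1$. ∎

### S.3.2 Proof of Lemma S.2

Integrating (F1) proves the case $U=V$. The diagonal part of $B$ reduces to this case through $4U_iV_i=(U_i+V_i)^2-(U_i-V_i)^2$.

For the off-diagonal part, use the standard decoupling identity (Vershynin, 2018, Section 6.1)

$$\sum_{i\ne j}B_{ij}U_iV_j=4\,\mathbb E_Q\sum_{i\in Q,\,j\notin Q}B_{ij}U_iV_j,$$

where $Q$ is a uniformly random set of indices. For fixed $Q$, the inner sum is a centered quadratic form in the independent variables $(U_i)_{i\in Q}$ and $(V_j)_{j\notin Q}$. Its matrix is a submatrix of $B$ padded with zeros, so neither norm increases. Apply the first case and Minkowski's inequality. ∎

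### S.3.3 Proof of Lemma S.3

Let $W=A_k-\mathbb EA_k$. Apply (F2) to $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$ with $\sigma^2=n_kp_k$ and $t^2=n_kp_k/c$. This gives $\|W\|\le C_0\sqrt{n_kp_k}$, except with probability $2n_ke^{-n_kp_k}$, which is at most $n_k^{-1}$ by (C3).

On $\mathcal G$,

$$|\rho_k^2-1|=\frac{|\mathbf 1^\top W\mathbf 1|}{n_k(n_k-1)p_k}\lesssim(n_kp_k)^{-1/2}=o(1).$$

Since $\mathbb EA_k=p_k(\mathbf 1\mathbf 1^\top-I)$, we have $\|P_kA_k\|\le\|W\|+p_k$ and $\|A_k\|\le\|W\|+n_kp_k$. Dividing by $\rho_k\sqrt{(n_k-1)p_k}$ gives the operator bounds for $\hat A_k$. The identity $\|\hat A_k\|_F^2=n_k$ follows from the definition of $\hat p_k$. For $B=I_{n_k}$ the claims hold because $n_kp_k\ge1$. ∎

### S.3.4 Proof of Theorem 1

All expectations here are conditional on the graphs.

**Step 1: The mean.** For any fixed $B$, we have $\mathbb EX_k^\top BX_k=\operatorname{tr}(B)\Sigma_X$. Since $\operatorname{tr}\hat A_k=0$ and $\|\hat A_k\|_F^2=n_k$,

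$$\mathbb E\hat Z_k^\top\hat Z_k=n_k\Sigma.\tag{8}$$

For a unit vector $a$, the variable $g_k^\top a$ is a sum of independent centered terms, one for each row of $X_k$. By Lemma S.3,

$$\|g_k^\top a\|_{\psi_2}^2\lesssim n_k^{-2}\big(\|\hat A_k^\top\mathbf 1\|_2^2+n_k\big)\lesssim p_k.\tag{9}$$

Together with (2), this gives $\|\mathbb EH_J-\Sigma\|\lesssim\max_kp_k=o(1)$.

**Step 2: Sparse vectors.** Write $a=(a',a'')$, so that $\hat Z_ka=\hat A_kX_ka'+X_ka''$. Then $Na^\top H_Ja$ is a sum of four forms of the kind in Lemma S.2. Their matrices are block diagonal, with blocks $B^\top P_kB'$ for $B,B'\in\{\hat A_k,I\}$. By Lemma S.3 these matrices have operator norm $O(1)$, and hence Frobenius norm $O(\sqrt N)$. Thus, for unit $a$,

$$|a^\top(H_J-\mathbb EH_J)a|_q\lesssim\sqrt{q/N}+q/N.\tag{10}$$

Let $m=\lfloor c_0N/L\rfloor$ for a small constant $c_0$. By (C3), $m\ge1$. On each support of size $2m\wedge2d$, take a $1/4$-net of the unit sphere with at most $9^{2m}$ points. There are at most $(18d)^{2m}$ points in all.

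Use (10) with $q=2m\log(18d)+10L\lesssim c_0N$, and take a union bound. With probability at least $1-d^{-10}$, every net point satisfies

$$|a^\top(H_J-\Sigma)a|\le C\sqrt{c_0}+o(1)\le c_1/8.$$

The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. So every principal submatrix of $H_J-\Sigma$ of order at most $2m$ has norm at most $c_1/4$.

**Step 3: All vectors.** Split $v$ into blocks $v_1,v_2,\dots$ of $m$ coordinates each, in decreasing order of magnitude. Then $\|v_{i+1}\|_2\le\|v_i\|_1/\sqrt m$. Applying Step 2 to each pair of blocks gives

$$|v^\top(H_J-\Sigma)v|\le\frac{c_1}4\Big(\sum_i\|v_i\|_2\Big)^2\le\frac{c_1}2\Big(\|v\|_2^2+\frac{\|v\|_1^2}m\Big).$$

Since $1/m\lesssim L/N$, the theorem follows. ∎

### S.3.5 Proof of Lemma S.4

Take $q=10L$ throughout.

**Step 1: The edge counts.** Let $\mu_k=\mathbb ED_k$. If $|\sqrt{D_k}-\sqrt{\mu_k}|\ge t$, then $|D_k-\mu_k|\ge t(t\vee\sqrt{\mu_k})$. By (F3), this has probability at most $2e^{-3t^2/8}$. Moreover,

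$$n_k|\rho_k-1|\le\sqrt{2/p_k}\,\big|\sqrt{D_k}-\sqrt{\mu_k}\big|.$$

By Minkowski's inequality, Markov's inequality and (C4′), for each $J$,

$$\|\beta_{00}\|_2\sum_{k\in J}n_k|\rho_k-1|\lesssim\sqrt{NL},\tag{11}$$

except with probability $d^{-10}$. From now on, condition on graphs in $\mathcal G$ that satisfy (11) for both $J$.

**Step 2: The uncentered Gram matrices.** For $B,B'\in\{\hat A_k,I\}$, the matrix $B^\top B'$ equals $B^\top P_kB'$ plus a matrix of rank at most one and norm $O(n_kp_k)$. So $\|B^\top B'\|\lesssim n_kp_k$ and $\|B^\top B'\|_F^2\lesssim n_k+n_k^2p_k^2$.

For fixed vectors $b_k$ with $\|b_k\|_2\le1$, Lemma S.2 therefore gives

$$\Big|\sum_ke_j^\top(\hat Z_k^\top\hat Z_k-n_k\Sigma)b_k\Big|_q\lesssim\Big(L\sum_k(n_k+n_k^2p_k^2)\Big)^{1/2}+L\max_kn_kp_k.\tag{12}$$

Here $k$ may range over any set of domains. For all domains together, the right side is at most $2n\eta$. For a single domain it is $O(n_k)$, by (C3).

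**Step 3: The three bounds.**

(a) By Lemmas S.2 and S.3, each coordinate $Y$ of $\sum_{k\in J}\hat Z_k^\top\epsilon_k$ satisfies

$$|Y|_q\lesssim\sqrt{LN}+L\sqrt{N\max_kp_k}\lesssim\sqrt{LN}.$$

The other part of the score is $\sum_{k\in J}(\rho_k-1)\hat Z_k^\top\hat Z_k(\beta_{00},0)$. Apply (12) to each domain separately and then use (11). Each coordinate $Y'$ of this part satisfies

$$|Y'|_q\lesssim\|\beta_{00}\|_2\sum_{k\in J}n_k|\rho_k-1|\lesssim\sqrt{LN}.$$

(b) The vectors $\tilde\delta_k-\bar\delta$ are fixed given the graphs, and their Euclidean norms are at most $4h$. Also $\sum_kn_k\Sigma(\tilde\delta_k-\bar\delta)=0$. So by (12), each coordinate $Y$ of the vector in (b) satisfies $|Y|_q\lesssim h\eta$.

(c) By (9), $|e_j^\top g_0|_q\lesssim\sqrt{p_0L}$.

Apply Markov's inequality to the $8d$ coordinates in (a)–(c), and add the two exceptional events of Step 1. ∎

## S.4 Proof of the counterexamples

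This section is not needed for Theorems 1 and 2.

### S.4.1 Proof of Proposition 1

We use Le Cam's two-point method. Take $\mathcal A=\emptyset$, $h=0$, $s=1$, $d=n^2$ and $\beta_{10}=0$, with standard Gaussian features and noise. Put

$$p=n^{-1/2},\qquad p'=p\Big(1+\frac1{4n\sqrt p}\Big).$$

Compare the two models

$$(p_0,\beta_{00})=(p,\ be_1)\qquad\text{and}\qquad(p_0,\beta_{00})=\big(p',\ b\sqrt{p'/p}\,e_1\big).$$

They give the same law to $(X_0,y_0)$ conditionally on $A_0$. Their Kullback–Leibler divergence is therefore that of the graphs, which is at most

$$\frac{n^2(p'-p)^2}{p(1-p)}\le\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

The squared distance between the two coefficient vectors is of order $b^2/(n^2p)$. Hence, under one of the two models, any given estimator has squared error of at least this order with probability at least $3/8$.

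For $b=\sqrt n/2$, both models satisfy (C1)–(C4) and (3). The squared error is then at least of order $n^{-1/2}$, whereas the right side of (4) is $O(\log n/n)$. The same contradiction arises whenever $b^2\gg npL$. ∎

### S.4.2 Proof of Proposition 2

**Step 1: A limiting problem.** Fix a large $d$ and set

$$p_0=L^{-2},\qquad s=\lceil d/L\rceil,\qquad m=s/L^2,\qquad S=\{1,\dots,s\}.$$

Take one source, standard Gaussian features, no noise, $\beta_{10}=\beta_{11}=0$, and

$$\beta_{00}=\lambda_\delta\mathbf 1_S,\qquad\beta_{01}=\beta_{00}+he_1,\qquad h=m\lambda_\delta .$$

With $d$ fixed, let $n_0\to\infty$, with $n_0/n\to1/m$ and $p_1=n_1^{-1/2}$. Then

$$\lambda_\gamma/\lambda_\delta\to\ell:=\frac{C_1}{C_3\sqrt m}+\frac{C_2}L.$$

The right side of (4), divided by $\lambda_\delta^2$, tends to $C(s\ell^2+\ell m+m)$. This is less than $C'm$ for a constant $C'$ that does not depend on $d$.

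Of (C3), Lemma S.3 and (8)–(10) use only $n_kp_k\gg\log n_k$, so they apply here. On $\mathcal G$ we have $\rho_k\to1$ and $\|\hat A_k^\top\mathbf 1\|_2^2/n_k^2=p_k(1+o(1))$. Given the graph, $g_k$ is Gaussian. It follows from (2), (8) and (10) that the source Gram matrix tends to $I$, and that the target Gram matrix tends in law to

$$\operatorname{diag}\big((1-p_0)I+p_0\xi\xi^\top,\ I\big),\qquad\xi\sim N(0,I_d).$$

The minimizer of a positive definite quadratic plus an $\ell_1$ penalty is continuous in the coefficients. So $(\hat\gamma^{\mathcal A}-\gamma_0)/\lambda_\delta$ and $\hat\delta/\lambda_\delta$ converge jointly in law to $(w,0)$ and $(z,0)$. Here $w$ minimizes

$$\tfrac12(1-\tfrac1s)\|w\|_2^2-(m-1)w_1+\tfrac1{2s}(\xi^\top w)^2+\ell\|\mathbf 1_S+w\|_1,$$

and $z$ minimizes

$$\tfrac12(1-p_0)\|w+z\|_2^2+\tfrac12p_0\{\xi^\top(w+z)\}^2+\|z\|_1 .$$

The rescaled final error is $v=w+z$.

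**Step 2: An event of probability $d^{-1/2+o(1)}$.** Asymptotic notation now refers to $d\to\infty$. Put $x=\sqrt{5\log L}$. Let $\mathcal E$ be the event that $\sqrt L\le\xi_1\le\sqrt L+1$ and

$$\max_{j\ge2}|\xi_j|\le1.5\sqrt L,\qquad\Big|\sum_{j=2}^s\xi_j\Big|+\Big|\sum_{j=2}^s(\xi_j^2-1)\Big|\le s^{2/3},$$

$$\sum_{j\ge2}\xi_j^2\,1\{|\xi_j|>x\}\le dL^{-2.4},\qquad\#\{j\ge2:|\xi_j|>1.05x\}\ge dL^{-2.8}.$$

The last two quantities have means $dL^{-2.5+o(1)}$ and $dL^{-2.75625+o(1)}$. So the four displayed conditions hold with probability $1-o(1)$, by the union bound and the inequalities of Markov and Chebyshev. They are independent of $\xi_1$. Hence $\mathbb P(\mathcal E)=d^{-1/2+o(1)}$.

**Step 3: The first lasso on $\mathcal E$.** We claim that

$$(1-\tfrac1s)w=(m-1)e_1-t\xi_S-\ell\mathbf 1_S,\qquad t=\frac{(m-1)\xi_1-\ell\,\mathbf 1_S^\top\xi}{s-1+\|\xi_S\|_2^2}\sim\frac1{2L^{3/2}} .$$

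This vector satisfies $\xi^\top w/s=t$, and $1+w_j>0$ for $j\in S$. For $j\notin S$ we have $|t\xi_j|\le(0.75+o(1))/L<\ell$. The optimality conditions therefore hold, which proves the claim. Consequently

$$\max_{j\ge2}|w_j|=O(1/L),\qquad\sum_{j\ge2}w_j^2=O(m),\qquad\sum_{j\ge2}\xi_jw_j\sim-\frac{m\sqrt L}2.$$

**Step 4: The second lasso on $\mathcal E$.** With $\vartheta=p_0\xi^\top v$, the optimality conditions give

$$(1-p_0)|z_j|=\big(|(1-p_0)w_j+\vartheta\xi_j|-1\big)_+ .$$

Suppose that $\|v\|_2^2\le C'm$. Then $\sum_{j\ge2}z_j^2=O(m)=O(dL^{-3})$. There are two cases.

- If $|\vartheta|x>0.99$, then $|z_j|\ge0.03$ for every $j\ge2$ with $|\xi_j|>1.05x$. There are at least $dL^{-2.8}$ such indices, which is a contradiction.
- If $|\vartheta|x\le0.99$, then $z_j=0$ for every $j\ge2$ with $|\xi_j|\le x$. By Cauchy–Schwarz, $|\sum_{j\ge2}\xi_jz_j|=O(mL^{0.3})$. Also $|\xi_1v_1|=O(\sqrt{mL})$. Hence $\xi^\top v\sim-m\sqrt L/2$ and $|\vartheta|\to\infty$, which is again a contradiction.

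So $\|v\|_2^2>C'm$ on $\mathcal E$ for all large $d$.

**Step 5: Conclusion.** For each large $d$, choose $n_0$ sufficiently large. Along this sequence (C1)–(C4), (C4′) and (3) hold, and the asserted failure probability is at most $2/d$. By Step 1 and the portmanteau theorem, (4) fails with probability at least $\mathbb P(\mathcal E)/2=d^{-1/2+o(1)}$, which is larger. ∎
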